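# Approximation Analysis of Generalized $J$-Minimization: The Scale Function Determines the Best Polynomial-Time Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well $J(\mathbf x)=\sum_{i=1}^N f(x_i)$ can be minimized over the solutions of $\mathbf y=\mathbf\Phi\mathbf x$ in polynomial time, for a concave sparsity promoting function $f$. Basis pursuit comes within a factor $Ng(1/N)$ of the minimum, where $g$ is the scale function of $f$. We prove that no polynomial-time algorithm improves this by a factor $N^{\varepsilon}$, unless $k$-Clique has a randomized fixed-parameter algorithm. This holds whenever the elasticity of $f$ has limits at $0$ and $\infty$, and a version depending on the amplitude holds for every $f$. The optimal ratio is $N^{1-p+o(1)}$ for $|x|^p$. It is $N^{1-o(1)}$ for the sparsest solution problem and for the Lorentzian, concave exponential, SCAD and MCP penalties. The proof rests on a gap theorem: under the same assumption, matrices with an $N^{\varepsilon}$-sparse null vector cannot be distinguished from matrices with the null space property of order $N^{1-\varepsilon}$.

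## 1. Introduction

### 1.1. Overview

Compressed sensing [1,2] seeks a sparse $\mathbf x\in\mathbb R^N$ from measurements $\mathbf y=\mathbf\Phi\mathbf x\in\mathbb R^M$. Many decoders take the form

$$P_f:\qquad \min_{\mathbf x\in\mathbb R^N} J(\mathbf x)=\sum_{i=1}^N f(x_i)\quad\text{s.t.}\quad \mathbf y=\mathbf\Phi\mathbf x .$$

The choice $f(x)=|x|$ gives basis pursuit, which is a linear program. The choice $f(x)=\mathbb 1_{\{x\ne0\}}$ gives the sparsest solution problem $P_0$. Between them lie many concave functions, for which $P_f$ recovers sparse vectors under weaker conditions than basis pursuit needs.

These recovery guarantees concern a global minimizer. We ask how close an efficient algorithm can get to the global minimum, and which feature of $f$ decides the answer.

### 1.2. Relevant literature on $J$-minimization, NSP and hardness

Gribonval and Nielsen [3] described recovery by $P_f$ through the null space property (NSP) and the null space constant (NSC). Different penalties are compared in [4,5]. Mukhopadhyay [6] introduced the scale function and the elasticity into this analysis, and used them to bound the NSC and the largest recoverable sparsity. That paper closes by asking how the maximum elasticity affects the hardness of solving $P_f$.

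The problem $P_0$ is NP-hard [7]. It cannot be approximated within $2^{\log^{1-\varepsilon}N}$ unless NP has quasi-polynomial algorithms [8,9]. Foster, Karloff and Thaler [10] extended this to approximate solutions, and obtained a factor $N^{c}$, with an unspecified $c>0$, under a form of the projection games conjecture. Exact $l_p$ minimization is strongly NP-hard for $p<1$ [11], and additive hardness is known for regression with concave penalties [12]. A recent conditional lower bound for sparse least squares is expressed through the restricted condition number [13].

Computing the NSC is also NP-hard [14]. The sparsity of the sparsest real null vector is hard to approximate within any constant, and within $2^{\log^{1-\varepsilon}N}$ under quasi-polynomial reductions [15]. Constant-factor parameterized hardness over finite fields is proved in [16]. For lattices and binary codes, polynomial hardness factors were announced in 2026 [17]. As far as we know, those arguments depend on finite field arithmetic.

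We know of no result that identifies the optimal exponent for $P_0$ over the reals, or for $l_p$ with any $p\in(0,1)$. The case $p>0$ has an extra difficulty. Tiny entries cost almost nothing, so a lower bound on the number of nonzero entries does not bound $J$.

We address three questions.

1. What is the best approximation ratio for $P_f$ in polynomial time?
2. Is this ratio governed by the maximum elasticity of $f$?
3. Can the largest sparsity that $P_f$ recovers with a given matrix be estimated efficiently, even roughly?

### 1.3. Contribution and Organization

We answer all three questions under the standard worst-case assumption that $\mathrm{W}[1]$ has no randomized fixed-parameter algorithms.

Section 2 collects the definitions. Section 3 states the gap theorem and deduces that the largest recoverable sparsity cannot be estimated within $N^{1-\varepsilon}$, for any $f$. Section 4 shows that basis pursuit is an optimal approximation algorithm for $P_f$, up to a factor $N^{o(1)}$. For monotonic elasticity, the optimal exponent is one minus the *minimum* elasticity. Section 4 also shows, without any assumption, that $l_p$ has the smallest NSC among all penalties with the same exponent. The longer proofs are in the Appendix.

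The main new step is a lifting of a matrix to the lines of a finite vector space, which turns a constant gap in sparsity into a gap $N^{1-\varepsilon}$. The lift is a Tanner construction [18], used over the reals in [19]. Its directions form a subspace evasive set [20], and its analysis uses the polynomial proof of the joints theorem [21,22,23]. The constant gap comes from the rank test of Austrin and Khot [24], brought to the reals in [15], which we apply to null designs [25].

## 2. Preliminaries

### 2.1. Notations

We write $[N]=\{1,\dots,N\}$. The vector $\mathbf z_S$ agrees with $\mathbf z$ on $S$ and vanishes on the complement $S^C$. The null space of $\mathbf\Phi$ is $\mathcal N(\mathbf\Phi)$. The *weight* of a vector or array is its number of nonzero entries. A vector or matrix is *ternary* if its entries lie in $\{0,1,-1\}$. For a prime $q$, $\mathbb F_q$ is the field with $q$ elements. All null spaces are real; $\mathbb F_q$ serves only to index rows and columns.

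### 2.2. Definitions

**Definition 2.1.** A *sparsity promoting function* is an even function $f$ with $f(0)=0$ that is positive, non-decreasing and concave on $(0,\infty)$.

This class contains that of [6], as well as $l_0$, SCAD, MCP and capped $l_1$. Every such $f$ is concave and subadditive on $[0,\infty)$, and $f(x)/x$ is non-increasing on $(0,\infty)$.

**Definition 2.2.** The $J$-NSC $\gamma(J,\mathbf\Phi,K)$ is the infimum of the numbers $\gamma$ such that $J(\mathbf z_S)\le\gamma J(\mathbf z_{S^C})$ for all $\mathbf z\in\mathcal N(\mathbf\Phi)$ and $|S|\le K$, with $\gamma\ge0$. The *largest recoverable sparsity* $K_f(\mathbf\Phi)$ is the largest $K\le N$ such that every $K$-sparse vector is the unique solution of $P_f$ for its own measurements.

We use two facts from [3], valid for all $f$ in Definition 2.1:

$$\gamma(J,\mathbf\Phi,K)\le\gamma(l_1,\mathbf\Phi,K),\qquad \gamma(J,\mathbf\Phi,K)<1\ \Longrightarrow\ K_f(\mathbf\Phi)\ge K. \tag{1}$$

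**Definition 2.3.** Let $J^\star$ be the optimal value of $P_f$. An algorithm has *ratio* $R(N)$ if, on every feasible rational instance with $N$ large enough, it returns with probability at least $2/3$ a feasible rational $\mathbf x$ with $J(\mathbf x)\le R(N)J^\star$.

All our hardness results assume the following.

**Hypothesis H.** There are no constant $c$ and computable function $F$ for which a randomized algorithm decides, with error at most $1/3$ and in time $F(k)|V|^c$, whether a graph with vertex set $V$ has a clique of size $k$.

This is the randomized form of $\mathrm{FPT}\neq\mathrm W[1]$. It follows from the randomized exponential time hypothesis [26].

### 2.3. A useful lemma

The next lemma is the core of the proof of the joints theorem [22,23]. We include the argument because we need it for $r<d$. Given $P\subset\mathbb F_q^d$ and an integer $T$, call a line *$P$-rich* if it contains at least $T$ points of $P$.

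**Lemma 2.1.** *Let $q$ be prime, $1\le T\le q$, $r\ge1$ and $0<|P|<(T/r)^r$. Then there is a point $\xi\in P$ such that the directions of the $P$-rich lines through $\xi$ span a space of dimension less than $r$.*

*Proof.* Suppose not. For each $\xi\in P$, choose $r$ independent directions of rich lines through $\xi$. Let $\mathbb K$ be the algebraic closure of $\mathbb F_q$. There is a linear map $\Pi:\mathbb K^d\to\mathbb K^r$ that sends each chosen $r$-tuple to a basis. Indeed, this only requires finitely many nonzero polynomials in the entries of $\Pi$ not to vanish, and $\mathbb K$ is infinite.

The polynomials of degree less than $T$ in $r$ variables form a space of dimension $\binom{T-1+r}{r}\ge(T/r)^r>|P|$. So some nonzero polynomial of degree less than $T$ vanishes on $\Pi P$. Let $h$ be one of least degree.

If $v$ is a direction chosen at $\xi$, the polynomial $t\mapsto h(\Pi\xi+t\Pi v)$ has at least $T$ roots, and is therefore zero. Hence the gradient of $h$ vanishes on $\Pi P$. Since $1\le\deg h<q$, some partial derivative of $h$ is a nonzero polynomial. It has smaller degree and vanishes on $\Pi P$, a contradiction. ∎

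### 2.4. The scale function and the elasticity

Following [6], the *scale function* and the *elasticity* of $f$ are

$$g(y)=\sup_{x>0}\frac{f(xy)}{f(x)},\qquad \psi(x)=\frac{xf'(x)}{f(x)}\in[0,1],$$

where $f'$ is the right derivative. The maximum and minimum elasticities are $L_\psi=\sup\psi$ and $l_\psi=\inf\psi$.

The function $g$ is non-decreasing and submultiplicative, $g(y)/y$ is non-increasing, and $y\le g(y)\le1$ on $(0,1]$. The proofs in [6] apply unchanged to Definition 2.1. By Fekete's lemma, the *index*

$$\alpha_f=\lim_{y\downarrow0}\frac{\ln g(y)}{\ln y}\in[0,1]$$

exists, and

$$g(y)\ge y^{\alpha_f}\quad(0<y\le1). \tag{2}$$

It is the lower Matuszewska–Orlicz index of $f$.

To build hard instances, we must be able to write down an amplitude at which the supremum in $g(1/N)$ is roughly attained.

**Definition 2.4.** The function $f$ is *tame* if there are positive rationals $\lambda_N$, computable in time polynomial in $N$, with $f(\lambda_N/N)/f(\lambda_N)=N^{-\alpha_f+o(1)}$.

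**Lemma 2.2.** *If $\psi$ has limits $\psi_0$ at $0$ and $\psi_\infty$ at $\infty$, then $f$ is tame and $\alpha_f=\min\{\psi_0,\psi_\infty\}$. In particular, $\alpha_f=l_\psi$ when the elasticity is monotonic.*

*Proof.* Put $\mu=\min\{\psi_0,\psi_\infty\}$. We have

$$\ln\frac{f(\lambda)}{f(\lambda/N)}=\int_{\lambda/N}^{\lambda}\psi(x)\,\frac{dx}{x}.$$

For $\delta>0$, the bound $\psi\ge\mu-\delta$ holds outside a compact subset of $(0,\infty)$. So the integral is at least $(\mu-\delta)\ln N-C_\delta$, uniformly in $\lambda$. It equals $(\psi_0+o(1))\ln N$ for $\lambda=1$, and $(\psi_\infty+o(1))\ln N$ for $\lambda=N$. ∎

Table 1 lists examples. The elasticities in rows 3–5 are computed in [6], and the last column follows from Corollary 4.2.1.

**Table 1.** Sparsity promoting functions and their optimal ratios, up to $N^{o(1)}$.

| No. | $f(x)$ | $L_\psi$ | $\alpha_f$ | Optimal ratio |
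|---|---|---|---|---|
| 1 | $\mathbb 1_{\{x\ne0\}}$ | $0$ | $0$ | $N$ |
| 2 | $\lvert x\rvert^p$ | $p$ | $p$ | $N^{1-p}$ |
| 3 | $\ln(1+\lvert x\rvert^p)$ | $p$ | $0$ | $N$ |
| 4 | $1-e^{-\lvert x\rvert^p}$ | $p$ | $0$ | $N$ |
| 5 | $\int\lvert x\rvert^p\,d\nu(p)$, support with endpoints $p_1\le p_2$ | $p_2$ | $p_1$ | $N^{1-p_1}$ |
| 6 | SCAD, MCP, capped $l_1$ | $1$ | $0$ | $N$ |

## 3. A gap theorem for the $J$-NSC

We begin with the construction on which the results depend. Let $\mathbf A$ be a matrix with $n$ columns, let $q$ be prime, and let $v_1,\dots,v_n$ be nonzero vectors in $\mathbb F_q^d$.

Introduce one real variable $z_{i,\Lambda}$ for each $i\in[n]$ and each line $\Lambda\subset\mathbb F_q^d$ with direction $v_i$. There are $N=nq^{d-1}$ variables. Each point $\xi\in\mathbb F_q^d$ lies on one line of each direction, and so determines the vector

$$\mathbf z^{\xi}=\big(z_{i,\ \xi+\mathbb F_qv_i}\big)_{i\in[n]}\in\mathbb R^n .$$

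The *lift* of $\mathbf A$ is the matrix $\mathbf\Phi$ defined by

$$\mathbf\Phi\mathbf z=\big(\mathbf A\mathbf z^{\xi}\big)_{\xi\in\mathbb F_q^d}.$$

It is ternary when $\mathbf A$ is.

**Lemma 3.1.** *Let $\mathbf\Phi$ be the lift of a ternary matrix $\mathbf A$.*

1. *If $\mathbf A$ has a ternary null vector of weight $s\ge1$, then $\mathbf\Phi$ has a nonzero ternary null vector of weight at most $sq^{s-1}$.*
2. *Suppose that every nonzero null vector of $\mathbf A$ has weight greater than $m$, and that $\dim\operatorname{span}\{v_i:i\in I\}\ge r$ whenever $|I|=m$. Let $T\in[q]$. Then, for every $\mathbf z\in\mathbb R^N$ and every $S$ with $q|S|<(T/r)^r$,*

$$\|\mathbf z_S\|_1\le\frac{(m+1)!\,T}{q}\,\big(\|\mathbf z\|_1+\|\mathbf\Phi\mathbf z\|_1\big).$$

*Proof.* See Appendix A. ∎

The lemma moves the gap between $s$ and $r$ into the exponent of $q$. If $m$ is a large constant multiple of $s$, random directions meet the hypothesis already for $q\approx n^{2/s}$. The size of the lift is then a power of $n$ whose exponent does not depend on $s$. It therefore suffices to start from a constant gap, which the next lemma supplies.

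**Lemma 3.2.** *Fix an integer $\tau\ge1$. Given a graph $G$ with vertex set $V$ and an integer $k\ge2$, put $s=2^{\tau 2^{k+1}}$. In time polynomial in $n$, one can construct a ternary matrix $\mathbf A$ with $n$ columns, where $|V|\le n\le s(2|V|)^{2\tau}$, such that:*

1. *If $G$ has a $k$-clique, then $\mathbf A$ has a ternary null vector of weight $s$.*
2. *Otherwise, every nonzero null vector of $\mathbf A$ has weight at least $(3/2)^\tau s$.*

*Proof.* See Appendix B. ∎

Combining the two lemmas gives the gap theorem.

**Theorem 3.3.** *For every $\varepsilon\in(0,1)$ there are a constant $c$, a computable function $F$ and a randomized algorithm with the following property. Given $(G,k)$, it outputs in time $F(k)|V|^c$ a ternary matrix $\mathbf\Phi$ with $N\ge|V|$ columns, such that:*

1. *If $G$ has a $k$-clique, then $\mathbf\Phi$ has a nonzero ternary null vector of weight at most $N^{\varepsilon}$.*
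2. *Otherwise, with probability at least $0.9$,*

$$\|\mathbf z_S\|_1\le\varepsilon\big(\|\mathbf z\|_1+\|\mathbf\Phi\mathbf z\|_1\big)\qquad\text{for all }\mathbf z\in\mathbb R^N,\ |S|\le N^{1-\varepsilon}. \tag{3}$$

*Proof.* See Appendix C. ∎

**Corollary 3.3.1.** *Assume H. Let $f$ be any sparsity promoting function and let $\varepsilon\in(0,1/2)$. No bounded-error polynomial-time algorithm distinguishes the following two cases for a ternary matrix $\mathbf\Phi$:*

- $K_f(\mathbf\Phi)<N^\varepsilon$;
- $K_f(\mathbf\Phi)\ge\lfloor N^{1-\varepsilon}\rfloor$ *and* $\gamma(J,\mathbf\Phi,\lfloor N^{1-\varepsilon}\rfloor)\le\varepsilon/(1-\varepsilon)$.

*Proof.* A nonzero null vector is never recovered, since $\mathbf 0$ has the same measurements and a smaller cost. So case 1 of Theorem 3.3 gives the first alternative. In case 2, inequality (3) gives $\gamma(l_1,\mathbf\Phi,\lfloor N^{1-\varepsilon}\rfloor)\le\varepsilon/(1-\varepsilon)<1$, and (1) gives the second alternative. A distinguisher, repeated to reduce its error, would thus contradict H. ∎

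We make two remarks.

**1)** The corollary includes $f(x)=|x|$. Hence every sufficient condition for recovery by basis pursuit that can be checked in polynomial time fails to certify sparsity $N^\varepsilon$ on some matrices that recover sparsity $N^{1-\varepsilon}$.

**2)** Under (3) with $\varepsilon<1$, every nonzero null vector has weight greater than $N^{1-\varepsilon}$. So, under H, the spark of a real matrix cannot be approximated within $N^{1-\varepsilon}$ for any $\varepsilon>0$.

## 4. The optimal approximation ratio for $P_f$

The upper bound is elementary.

**Theorem 4.1.** *Let $\widehat{\mathbf x}$ be a basic optimal solution of basis pursuit, and let $M'=\min\{M,N\}$. For every sparsity promoting function,*

$$J(\widehat{\mathbf x})\le M'g(1/M')\,J^\star\le Ng(1/N)\,J^\star .$$

*Proof.* The vector $\widehat{\mathbf x}$ has weight at most $M'$. Let $\mathbf x$ be feasible. Jensen's inequality, the definition of $g$, the optimality of $\widehat{\mathbf x}$ and subadditivity give

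$$J(\widehat{\mathbf x})\le M'f\!\left(\frac{\|\widehat{\mathbf x}\|_1}{M'}\right)\le M'g(1/M')f(\|\mathbf x\|_1)\le M'g(1/M')J(\mathbf x).$$

The second inequality of the theorem holds because $g(y)/y$ is non-increasing. ∎

The main result is the matching lower bound. It holds even for algorithms that may violate the constraints.

**Theorem 4.2.** *Assume H. Let $f$ be any sparsity promoting function, let $\varepsilon>0$, and let $\lambda_N$ be positive rationals computable in time polynomial in $N$. No randomized polynomial-time algorithm returns, with probability at least $2/3$ on every feasible rational instance with $N$ large enough, a rational vector $\mathbf x$ satisfying*

$$\|\mathbf\Phi\mathbf x-\mathbf y\|_1\le\tfrac12\|\mathbf y\|_1,\qquad J(\mathbf x)\le N^{1-\varepsilon}\,\frac{f(\lambda_N/N)}{f(\lambda_N)}\,J^\star . \tag{4}$$

*Proof.* Suppose such an algorithm exists, and fix a positive rational $\delta\le\min\{\varepsilon/3,1/4\}$. Given $(G,k)$, construct $\mathbf\Phi$ by Theorem 3.3 with parameter $\delta$. Graphs of bounded size can be handled directly, so we may assume that $N$ is large, and in particular that $N^\delta>8$. Put $\lambda=\lambda_N$ and $L=\lfloor N^{1-\delta}\rfloor$.

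For each $j\in[N]$, run the algorithm, within its time bound, on the system

$$\mathbf\Phi\mathbf x=\mathbf 0,\qquad x_j=\lambda. \tag{5}$$

For each output $\mathbf x$, let $S$ index its $L$ largest entries in magnitude. Report a clique if some output satisfies

$$\|\mathbf x_S\|_1>\delta\big(\|\mathbf x\|_1+\|\mathbf\Phi\mathbf x\|_1\big). \tag{6}$$

If $G$ has no $k$-clique, then with probability at least $0.9$ no vector satisfies (6).

Suppose that $G$ has a $k$-clique. Take $j$ in the support of the ternary null vector from Theorem 3.3. Multiplying that vector by $\pm\lambda$ solves (5), so $J^\star\le N^\delta f(\lambda)$. With probability at least $2/3$, the output for this $j$ therefore satisfies

$$\|\mathbf\Phi\mathbf x\|_1\le\lambda/2\le\|\mathbf x\|_1,\qquad J(\mathbf x)\le N^{1-2\delta}f(\lambda/N). \tag{7}$$

Assume that this output fails (6). Then $\|\mathbf x_S\|_1\le2\delta\|\mathbf x\|_1\le\frac12\|\mathbf x\|_1$. The entries outside $S$ have magnitude at most $a=\|\mathbf x\|_1/L$, and $a\ge\lambda/(2N)$. Since $f(x)/x$ is non-increasing,

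$$J(\mathbf x)\ge\frac{f(a)}a\|\mathbf x_{S^C}\|_1\ge\frac L2f(a)\ge\frac L4f(\lambda/N)\ge\frac{N^{1-\delta}}8f(\lambda/N).$$

This contradicts (7), because $N^\delta>8$. So a clique is reported.

The procedure never evaluates $f$. It decides $k$-Clique in time $F'(k)|V|^{c'}$, with $F'$ computable and $c'$ independent of $k$, contrary to H. ∎

**Corollary 4.2.1.** *Let $f$ be tame. Basis pursuit has ratio $Ng(1/N)=N^{1-\alpha_f+o(1)}$ for $P_f$. Under H, no polynomial-time algorithm has ratio $N^{1-\alpha_f-\varepsilon}$ for any $\varepsilon>0$. If the elasticity is monotonic, the optimal exponent is $1-l_\psi$.*

*Proof.* Use Theorem 4.1, Theorem 4.2 with $\varepsilon/2$ and the amplitudes of Definition 2.4, and Lemma 2.2. ∎

Since $\alpha_f$ fixes the approximability, it is natural to ask which function of a given index has the best recovery guarantee. The proof of the answer adapts the averaging of dilations used for Orlicz sequence spaces [27].

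**Theorem 4.3.** *For every sparsity promoting function, every $\mathbf\Phi$ and every $K$,*

$$\gamma(l_{\alpha_f},\mathbf\Phi,K)\le\gamma(J,\mathbf\Phi,K).$$

*Proof.* See Appendix D. ∎

We add four comments.

**1)** The maximum elasticity does not determine the hardness of $P_f$. Functions 2, 3 and 4 of Table 1 all have $L_\psi=p$. They even have the same NSC on every matrix, because $f(x)/x^p$ is non-increasing and tends to $1$ at $0$ (cf. [5]). Yet the optimal exponent is $1-p$ for function 2, and $1$ for functions 3 and 4.

**2)** For every tame $f$, the function $|x|^{\alpha_f}$ (read as $l_0$ if $\alpha_f=0$) has the same optimal exponent and an NSC that is never larger. By these two worst-case criteria, no tame penalty improves on the $l_p$ family.

**3)** For $P_0$, the proof gives a stronger statement. Even when a solution of weight at most $N^\varepsilon$ is promised, one cannot efficiently find a vector of weight at most $N^{1-\varepsilon}$ that meets the residual bound in (4). For $\delta\le\varepsilon$, such a vector would satisfy (6).

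**4)** The lower bounds are worst-case statements. They do not restrict what algorithms can do on random matrices or under the restricted isometry property.

## 5. Conclusion

The scale function was introduced in [6] to bound the NSC. Its behaviour near zero also determines the approximability of $J$-minimization: under H, the ratio $Ng(1/N)$ of basis pursuit is optimal up to $N^{o(1)}$ for every tame penalty. The same construction shows that the largest recoverable sparsity cannot be estimated within $N^{1-\varepsilon}$ for any penalty.

Two questions remain open. Randomness enters only through the directions $v_i$, and an explicit choice would replace H by $\mathrm{FPT}\ne\mathrm W[1]$. We also do not know whether $\mathrm P\ne\mathrm{NP}$ suffices.

## Appendix

## A. Proof of Lemma 3.1

### A.1. Sparse null vectors

Let $\mathbf c$ be a ternary null vector of $\mathbf A$ with support $I$, where $|I|=s$. Put $W=\operatorname{span}\{v_i:i\in I\}$. Define $z_{i,\Lambda}=c_i$ if $i\in I$ and $\Lambda\subset W$, and $z_{i,\Lambda}=0$ otherwise.

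For $i\in I$, the line $\xi+\mathbb F_qv_i$ lies in $W$ exactly when $\xi\in W$. Hence $\mathbf z^\xi=\mathbf c$ for $\xi\in W$, and $\mathbf z^\xi=\mathbf 0$ for $\xi\notin W$. So $\mathbf z$ is a nonzero ternary null vector of $\mathbf\Phi$. Its weight is $sq^{\dim W-1}\le sq^{s-1}$.

### A.2. An inequality at one point

Assume the hypotheses of part 2, and put $B=(m+1)!$. We claim that

$$\|\mathbf c\|_1\le B\big(\|\mathbf c_{I^C}\|_1+\|\mathbf A\mathbf c\|_1\big)\qquad\text{for all }\mathbf c\in\mathbb R^n,\ |I|\le m. \tag{8}$$

We may assume that $I$ is nonempty. Write $\sigma=\|\mathbf c_{I^C}\|_1+\|\mathbf A\mathbf c\|_1$. Every entry of $\mathbf A\mathbf c_I=\mathbf A\mathbf c-\mathbf A\mathbf c_{I^C}$ has magnitude at most $\sigma$.

The columns of $\mathbf A$ indexed by $I$ are independent, so they contain an invertible $|I|\times|I|$ submatrix. Its determinant is a nonzero integer. Cramer's rule then gives $|c_i|\le m!\,\sigma$ for $i\in I$. Thus $\|\mathbf c\|_1\le(m\cdot m!+1)\sigma\le B\sigma$.

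### A.3. Removing points one at a time

Let $P$ be the union of the lines $\Lambda$ with $(i,\Lambda)\in S$. Then $|P|\le q|S|<(T/r)^r$. Each variable in $S$ occurs in $\mathbf z^\xi$ for exactly $q$ points $\xi$, all of which lie in $P$. Therefore

$$q\|\mathbf z_S\|_1\le\sum_{\xi\in P}\|\mathbf z^\xi\|_1. \tag{9}$$

Set $P_1=P$. While $P_j$ is nonempty, let $\xi_j\in P_j$ be a point given by Lemma 2.1 for the set $P_j$, and put $P_{j+1}=P_j\setminus\{\xi_j\}$. Define

$$I_j=\{i\in[n]:\ \xi_j+\mathbb F_qv_i\text{ is }P_j\text{-rich}\}.$$

The directions indexed by $I_j$ span a space of dimension less than $r$, so $|I_j|<m$. By (8),

$$\|\mathbf z^{\xi_j}\|_1\le B\sum_{i\notin I_j}\big|z_{i,\ \xi_j+\mathbb F_qv_i}\big|+B\|\mathbf A\mathbf z^{\xi_j}\|_1. \tag{10}$$

A variable $z_{i,\Lambda}$ occurs in the sum in (10) only if $\xi_j\in\Lambda$ and $|\Lambda\cap P_j|<T$. At the first such step, fewer than $T$ points of $\Lambda$ remain, and each such step removes one of them. So the variable occurs fewer than $T$ times in total.

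Summing (10) over $j$ and using (9), we obtain

$$q\|\mathbf z_S\|_1\le BT\|\mathbf z\|_1+B\|\mathbf\Phi\mathbf z\|_1 .$$

This proves part 2. ∎

## B. Proof of Lemma 3.2

### B.1. A space of null designs

After adding isolated vertices, assume that the vertex set is $\{0,1\}^b$, with $|V|\le2^b\le2|V|$. Put $D=2^k$ and $w=2^D$.

Let $\Omega=\{0,1\}^{D+b}$. We write its points as $\omega=(u,a)$, where $u$ is the truth table of a function $\{0,1\}^k\to\{0,1\}$ and $a$ is a vertex. Define

$$\mathcal C=\Big\{\mathbf c\in\mathbb R^\Omega:\ \sum_{\omega\in\Omega}c(\omega)\prod_{i\in I}\omega_i=0\ \text{ for all }I\subset[D+b]\text{ with }|I|<D\Big\}.$$

**Claim.** *A nonzero vector of $\mathcal C$ has weight at least $w$. If a subspace of $\mathcal C$ has dimension at least two, then the union of the supports of its vectors has size at least $3w/2$.*

The first statement is classical [25]. We prove both together.

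Let $U$ be the union of the supports of a $j$-dimensional subspace of $\mathcal C$. Order the monomials in $\omega_1,\dots,\omega_{D+b}$ by the graded lexicographic order. Call a monomial *standard* if its restriction to $U$ is not a linear combination of restrictions of smaller monomials. The standard monomials form a basis of $\mathbb R^U$, so there are $|U|$ of them.

A multiple of a nonstandard monomial is nonstandard, and $\omega_i^2=\omega_i$ on $U$. Hence standard monomials are squarefree, and all their divisors are standard.

A vector supported on $U$ is determined by its inner products with the standard monomials. For vectors of $\mathcal C$, the inner products in degree less than $D$ vanish. So at least $j$ standard monomials have degree at least $D$.

One such monomial has at least $2^D$ divisors. If one has degree greater than $D$, it has at least $2^{D+1}$ divisors. Two distinct ones of degree exactly $D$ have together at least $2^{D+1}-2^{D-1}=3w/2$ divisors. This proves the claim.

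### B.2. Encoding the graph

Let $\chi_i$ be the truth table of the $i$-th coordinate function on $\{0,1\}^k$. Let $\mathcal X$ be the space of real symmetric matrices $\mathbf X$, indexed by $\Omega\times\Omega$, such that:

- (a) every column of $\mathbf X$ lies in $\mathcal C$;
- (b) the sum $\sum_aX_{(u,a),(u,a)}$ is the same for all $u$;
- (c) $X_{(\chi_i,a),(\chi_j,a')}=0$ whenever $i\ne j$ and $a,a'$ are not adjacent, including the case $a=a'$.

These conditions and the symmetry are homogeneous linear equations with ternary coefficients. Their number is polynomial in $|\Omega|$.

*Suppose that $a^1,\dots,a^k$ form a clique.* For a truth table $u$, let $u(a^1,\dots,a^k)\in\{0,1\}^b$ be obtained by applying $u$ in each bit position, and let $|u|$ be the number of ones in $u$. Define $\mathbf c$ to equal $(-1)^{|u|}$ at the point $(u,u(a^1,\dots,a^k))$ for each $u$, and zero elsewhere.

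Each coordinate of this point is a fixed one of the $D$ entries of $u$. A product of fewer than $D$ coordinates is therefore independent of some entry of $u$, and its alternating sum over $u$ vanishes. Thus $\mathbf c\in\mathcal C$.

The matrix $\mathbf X=\mathbf c\mathbf c^\top$ satisfies (a). It satisfies (b) with all sums equal to $1$. It satisfies (c) because $\chi_i(a^1,\dots,a^k)=a^i$. It is ternary and has weight $w^2$.

*Suppose that $G$ has no $k$-clique,* and let $\mathbf X\in\mathcal X$ be nonzero. If $\mathbf X$ had rank one, then $\mathbf X=\pm\mathbf c\mathbf c^\top$ with $\mathbf c\neq\mathbf 0$. By (b), the sum $\sum_ac(u,a)^2$ would be positive for every $u$. Choosing $a^i$ with $c(\chi_i,a^i)\ne0$ would give a $k$-clique by (c).

So $\mathbf X$ has rank at least two. By the claim, applied to its column space, it has at least $3w/2$ nonzero rows. Each of these rows lies in $\mathcal C$ by symmetry, and has weight at least $w$. Hence $\mathbf X$ has weight at least $3w^2/2$.

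### B.3. Enlarging the gap

View $\mathcal X$ as a space of vectors of length $|\Omega|^2$. Consider the $\tau$-way arrays all of whose axis-parallel fibres lie in $\mathcal X$, and let $\mathbf A$ list the corresponding ternary equations. It has $n=|\Omega|^{2\tau}=s2^{2\tau b}$ columns, since $s=w^{2\tau}$.

If $G$ has a $k$-clique, the $\tau$-fold tensor power of $\mathbf c\mathbf c^\top$ is a ternary null vector of weight $s$.

Otherwise, a nonzero array has a fibre in the last direction with at least $3w^2/2$ nonzero entries. Each of them lies in a different nonzero slice, which is a $(\tau-1)$-way array of the same kind. By induction, the weight is at least $(3w^2/2)^\tau=(3/2)^\tau s$. ∎

## C. Proof of Theorem 3.3

### C.1. Choice of the parameters

Decreasing $\varepsilon$ strengthens the statement, so assume that $1/\varepsilon$ is an integer. We may also assume $k\ge2$. Put $E=3/\varepsilon$, and fix $\tau$ with $(3/2)^\tau>4E^2$. Both constants depend only on $\varepsilon$.

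Take $\mathbf A$, $n$ and $s$ from Lemma 3.2, and set

$$d=Es,\qquad r=(E-1)s,\qquad m=4E^2s,\qquad B=(m+1)!,\qquad q_0=(2Br/\varepsilon)^r .$$

These five numbers depend only on $k$ and $\varepsilon$. Let $q$ be the least prime with $q>q_0$ and $q^s\ge n^2$, and write $Q=q^s$. Bertrand's postulate gives $Q\le(4q_0)^sn^2$.

Draw $v_1,\dots,v_n$ independently and uniformly from $\mathbb F_q^d\setminus\{0\}$, and output the lift $\mathbf\Phi$ of $\mathbf A$. Its number of columns $N=nq^{d-1}$ satisfies $N\ge|V|$ and

$$Q^{E-1}\le N\le Q^{E+1}. \tag{11}$$

The construction takes time polynomial in $Q^{E+1}$. This quantity is at most $|V|^{4\tau(E+1)}$ times a computable function of $k$, which gives the stated running time.

### C.2. The graph has a $k$-clique

By Lemma 3.2 and part 1 of Lemma 3.1, for every choice of directions, $\mathbf\Phi$ has a nonzero ternary null vector of weight at most

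$$sq^{s-1}\le Q\le N^{1/(E-1)}\le N^{\varepsilon}.$$

### C.3. The graph has no $k$-clique

By Lemma 3.2 and the choice of $\tau$, every nonzero null vector of $\mathbf A$ has weight greater than $m$.

We next check the hypothesis on the directions. There are at most $n^m\le Q^{m/2}$ sets of $m$ indices. There are at most $q^{d^2}=Q^{m/4}$ subspaces of dimension $r$. A given $v_i$ lies in a given such subspace with probability at most $q^{r-d}=1/Q$. So the probability that some $m$ of the directions span a space of dimension less than $r$ is at most

$$Q^{m/2}\,Q^{m/4}\,Q^{-m}=Q^{-m/4}<0.05 .$$

To sample with fair coins in bounded time, use rejection sampling with a cut-off and a fixed nonzero default vector. This adds less than $0.05$ to the failure probability.

Now apply part 2 of Lemma 3.1 with $T=\lfloor\varepsilon q/B\rfloor$. Since $q>q_0$, we have $1\le\varepsilon q/(2B)\le T\le q$. Let $|S|\le N^{1-\varepsilon}$. By (11),

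$$|S|\le Q^{(E+1)(1-3/E)}\le Q^{E-2}=q^{r-s}.$$

As $s\ge2$ and $q>q_0$, it follows that

$$q|S|\le q^{r-1}<\frac{q^r}{q_0}=\Big(\frac{\varepsilon q}{2Br}\Big)^r\le\Big(\frac Tr\Big)^r .$$

The lemma therefore applies, and $BT/q\le\varepsilon$ gives (3). ∎

## D. Proof of Theorem 4.3

Write $\alpha=\alpha_f$ and $\gamma=\gamma(J,\mathbf\Phi,K)$. We may assume that $\gamma$ is finite. For $\beta<\alpha$, define the increasing function

$$H(t)=\int_0^tf(u)u^{-\beta-1}\,du .$$

Since $yf(t)\le f(ty)\le g(y)f(t)$ for $0<y\le1$,

$$\frac1{1-\beta}\le\frac{t^\beta H(t)}{f(t)}\le C_\beta:=\int_0^1g(y)y^{-\beta-1}\,dy<\infty. \tag{12}$$

Fix $\mathbf z\in\mathcal N(\mathbf\Phi)$ with $\|\mathbf z\|_\infty=1$, and a set $S$ with $|S|\le K$. Choose $\rho\in(0,1)$ smaller than every nonzero $|z_i|$, and put $\theta=\sup_{t>0}H(\rho t)/H(t)$.

For every integer $j\ge1$ we have $H(\rho^jt)\le\theta^jH(t)$. By (2) and (12),

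$$\rho^{j(\alpha-\beta)}\le g(\rho^j)\rho^{-j\beta}\le(1-\beta)C_\beta\,\theta^j .$$

Letting $j\to\infty$ gives $\theta\ge\rho^{\alpha-\beta}$.

Now integrate $J(u\mathbf z_S)\le\gamma J(u\mathbf z_{S^C})$ against $u^{-\beta-1}du$ over $(0,t)$. A nonzero entry $z_i$ contributes $|z_i|^\beta H(t|z_i|)$. With sums restricted to nonzero entries, this gives

$$H(\rho t)\sum_{i\in S}|z_i|^\beta\le\gamma\,H(t)\sum_{i\notin S}|z_i|^\beta .$$

Dividing by $H(t)$ and taking the supremum over $t$, we obtain

$$\rho^{\alpha-\beta}\sum_{i\in S}|z_i|^\beta\le\gamma\sum_{i\notin S}|z_i|^\beta .$$

Letting $\beta\uparrow\alpha$ completes the proof. ∎
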